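\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath,stmaryrd}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sidx}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Int}{int}
\begin{document}
\title{Mixed-integer convex representability of sets of natural numbers without rationality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Representability without rationality}
\institute{}
\maketitle

\begin{abstract}
Lubin, Zadik and Vielma characterized the sets of natural numbers that have a mixed-integer convex formulation satisfying a rationality condition. We give a characterization with no condition on the formulation: a set is representable if and only if its initial segments are convex progressions of some fixed dimension $d$, and then $2(d+2)^2$ integer variables suffice. Up to Banach density zero, the representable sets are exactly the finite unions of Bohr sets with convex windows, and for uniformly recurrent sets this holds with no error. Finally, we show that a representable set has a rational formulation if and only if it is automatic.
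\end{abstract}

\section{Introduction}

Jeroslow and Lowe~\cite{JL} determined the sets that can be modeled by mixed-integer linear programming (MILP) with rational data. Lubin, Zadik and Vielma~\cite{LZV} raised the same question for mixed-integer convex programming (MICP), and took the subsets of the natural numbers as the first test case. Their main theorem says that such a set has a \emph{rational} MICP formulation exactly when it is ultimately periodic. They also showed that the hypothesis is a real restriction, since even second-order cone constraints with rational data can define an infinite set that contains no infinite arithmetic progression. For unrestricted formulations they gave a necessary condition, the midpoint lemma, which rules out the primes.

In this work we treat unrestricted formulations. The journal version~\cite{LVZ} of~\cite{LZV} extends the periodicity result to a class of closed subsets of $\R^n$, but keeps a rationality hypothesis, and~\cite{ZLV} studies the shapes of the convex pieces of a representable set. The closest result without rationality is due to Xu, Wei and Yu~\cite{XWY}, who proved that compact representable sets are finite unions of compact convex sets. Their theorem and its extensions do not describe infinite discrete sets. Like them, we use the flatness theorem together with splitting along lattice hyperplanes, a method that goes back to Lenstra~\cite{Lenstra}.

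In Section~\ref{sec:bohr} we show that, once rationality is dropped, arithmetic progressions are replaced by Bohr sets with convex windows. This classifies the representable sets up to Banach density zero, and the uniformly recurrent ones exactly. In Section~\ref{sec:main} we prove our main result, Theorem~\ref{thm:main}, which is an exact characterization: a set is MICP representable if and only if its initial segments have rational MILP formulations with a bounded number of integer variables. Thus every obstruction to representability is detected by finite sets. We also show by an example that the convex progressions in this characterization can be arbitrary. In Section~\ref{sec:auto} we identify the rationality hypothesis of~\cite{LZV} with a property of the set itself, that of being recognized by a finite automaton. For instance, the complement of the Fibonacci numbers is representable, while the complement of the powers of two is not, although it passes the midpoint test. Section~\ref{sec:proof} contains the proof of the main technical lemma.

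\section{Preliminaries}

We write $\N=\{0,1,2,\ldots\}$ and $\sidx{k}=\{1,\ldots,k\}$. Norms are Euclidean and $\R^0$ is a point. An affine map is \emph{integral} if its coefficients are integers. The \emph{initial segments} of $S\subseteq\N$ are the sets $S\cap[0,N]$. A set is \emph{ultimately periodic} if it is the union of a finite set and finitely many infinite arithmetic progressions. A set $E$ is \emph{negligible}, or of Banach density zero, if $\max_a|E\cap[a,a+N]|=o(N)$.

\begin{definition}
A closed convex set $M\subseteq\R^{1+p+e}$ is an \textbf{MICP formulation} of $S\subseteq\R$ if
$S=\{x: (x,y,z)\in M\text{ for some }y\in\R^p,\ z\in\Z^e\}$.
If one exists, $S$ is \textbf{MICP representable} and the least possible $e$ is its \textbf{MICP rank}. If $M$ is a rational polyhedron, it is a \textbf{rational MILP formulation}.
\end{definition}

\begin{definition}
A \textbf{convex progression} of dimension $d$ is a set $\ell(P\cap\Z^d)$, where $P$ is the convex hull of a finite subset of $\Z^d$ and $\ell:\R^d\to\R$ is an integral affine function.
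\end{definition}

The name comes from additive combinatorics; see~\cite{TV}. In dimension one these are the finite arithmetic progressions.

We call $\alpha\in\R^k$ \emph{totally irrational} if $1,\alpha_1,\ldots,\alpha_k$ are linearly independent over $\mathbb{Q}$. We use two classical results.
\begin{itemize}
\item \emph{Weyl's theorem}~\cite{KN}. If $\alpha$ is totally irrational and $n$ runs through an infinite arithmetic progression, then $n\alpha$ is equidistributed modulo $\Z^k$, uniformly in the starting point.
\item \emph{The flatness theorem}~\cite{KL}. For each $d$ there is a constant $\kappa$ such that, if $1\le e\le d$ and a nonempty compact convex set $K\subseteq\R^e$ has no integer point, then some nonzero integral linear function varies by at most $\kappa$ on $K$.
\end{itemize}

\subsection{Known and elementary representability results}

Rational-MICP representability is defined in~\cite{LZV} by a condition on the unbounded directions of the feasible integer assignments. We need only the main theorem of that paper: \emph{a subset of $\N$ is rational-MICP representable if and only if it is ultimately periodic}. The midpoint lemma~\cite{LZV,LVZ} states that if $S$ contains $w$ points whose pairwise midpoints all lie outside $S$, then every MICP formulation of $S$ has at least $\log_2w$ integer variables.

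The next lemma, proved in the appendix, lets us ignore closedness and continuous variables. In particular, finite unions of representable subsets of $\N$ are representable, as is known from~\cite{LVZ}.

\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[(i)] If $S\subseteq\N$ has MICP rank at most $e$, then $S$ is the set of first entries of the integer points of a convex subset of $\R^{e+1}$, and its initial segments are convex progressions of dimension $e+1$.
\item[(ii)] For any $Y_1,\ldots,Y_t\subseteq\Z^D$, the set of first entries of the points of $\bigcup_i(\conv(Y_i)\cap\Z^D)$ has MICP rank at most $D+t$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:subspace}
Let $Y\subseteq\Z^m$ lie within bounded distance of a line $\R r$, and let $V$ be the smallest rational linear subspace containing $r$. Then $Y$ meets finitely many cosets of $V$, and every affine subspace containing infinitely many points of $Y$ is invariant under translation by $V$.
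\end{lemma}
\begin{proof}
The image of $Y$ in $\R^m/V$ is a bounded subset of a lattice. The affine hull of an infinite subset of $Y$ has a rational direction space that contains $r$, and hence contains $V$.\qed
\end{proof}

\section{The structure of MICP representable subsets of $\N$}\label{sec:bohr}

For integers $a$ and $q\ge1$, a vector $\alpha\in\R^k$ and a set $W\subseteq\R^k$, let
\[B(a,q,\alpha,W)=\{n\in\N: n\equiv a \pmod q,\ n\alpha\in W+\Z^k\}.\]

\begin{definition}
Let $\alpha$ be totally irrational, and let $W$ be bounded and convex with nonempty interior. We call $B(a,q,\alpha,W)$ a \textbf{Bohr set} with window $W$. A set $A$ is an \textbf{asymptotic Bohr set} if, for some such data, $A\subseteq B(a,q,\alpha,\overline W)$ and $B(a,q,\alpha,Q)\setminus A$ is finite for every compact $Q\subseteq\Int W$.
\end{definition}

For $k=0$ a Bohr set is a residue class, and the aperiodic example of~\cite{LZV} has $k=1$. These sets are one-sided versions of Meyer's model sets~\cite{Meyer}. Their relation to lattice points in convex bodies is familiar from Ruzsa's proof of Freiman's theorem~\cite{Ruzsa}.

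We will extract such sets from formulations of the initial segments alone. To avoid repeated passage to subsequences we fix a nonprincipal ultrafilter on $\N$, and say that a statement holds for \emph{most} $N$ if the set where it holds belongs to the ultrafilter. Finitely many such statements hold simultaneously for most $N$, a sequence in a finite set is constant for most $N$, and bounded sequences have limits along the ultrafilter.

\begin{definition}
Let $A\subseteq S\subseteq\N$. A $d$-dimensional \textbf{lifting} of $A$ in $S$ consists of finite sets $A^N\subseteq A$, maps $y^N:A^N\to\Z^d$ and integral affine functions $\ell^N$, for $N\in\N$, such that each $n\in A$ lies in $A^N$ for most $N$ and
\begin{equation}\label{eq:lift}
\ell^N(y^N(n))=n\quad(n\in A^N),\qquad \ell^N\big(\conv(y^N(A^N))\cap\Z^d\big)\subseteq S.
\end{equation}
A function $f:A\to\Z$ is a \textbf{coordinate} with slope $\beta\in\R$ if $f(n)-\beta n$ is bounded and there are integral affine functions $f^N$ such that, for each $n\in A$, we have $f(n)=f^N(y^N(n))$ for most $N$. The set $A$ is \textbf{primitive} if it is infinite and all its bounded coordinates are constant.
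\end{definition}

If the initial segments of $S$ are convex progressions of dimension $d$, then $S$ has a $d$-dimensional lifting in itself with $A^N=S\cap[0,N]$. Subsets of a lifted set carry the restricted lifting, and coordinates restrict to coordinates.

For $A\neq\emptyset$, let $\dim A$ be the largest $e$ such that, for some finite $F_0\subseteq A$, the space $\aff y^N(F_0)$ has dimension $e$ for most $N$. Then each $y^N(n)$ lies in this space for most $N$. We call the lifting \emph{full} if $\dim A=d$. Any lifting gives a full one of dimension $\dim A$, by identifying $\Z^d\cap\aff y^N(F_0)$ with $\Z^{\dim A}$ and discarding from $A^N$ the elements lifted outside it. This does not change the coordinates, because integral affine functions on that sublattice extend to $\Z^d$.

A coordinate that vanishes on $F_0$ vanishes on $A$. The coordinates therefore form a free abelian group of rank at most $d+1$, which contains the functions $1$ and $n$. If $A$ is infinite, choose a basis $1,g_1,\ldots,g_m$ of this group, where $1\le m\le d$, and call $g=(g_1,\ldots,g_m)$ a \emph{chart}. The set $g(A)$ affinely spans $\R^m$, and $\ell(g(n))=n$ for an integral affine function $\ell$. If $r$ is the vector of slopes of $g$, the \emph{tube}
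\[C=\conv g(A)+\R r\]
lies within bounded distance of $\R r$. The \emph{depth} of a point is its distance from $\R^m\setminus C$. We prove the following lemma in Section~\ref{sec:proof}.

\begin{lemma}\label{lem:deep}
Let $A$ be an infinite set with a lifting in $S$, and fix a chart. For every $\delta>0$ there is $X(\delta)$ such that $\ell(p)\in S$ whenever $p\in\Z^m$ has depth at least $\delta$ and $\ell(p)\ge X(\delta)$.
\end{lemma}

\begin{lemma}\label{lem:primitive}
Let $A$ have a lifting in $S$.
\begin{itemize}
\item[(i)] Each nonempty level set $A'$ of a nonconstant coordinate has $\dim A'<\dim A$. Consequently $A$ can be partitioned into a finite set and finitely many primitive sets.
\item[(ii)] If $A$ is primitive, it has a chart $n\mapsto((n-a)/q,f(n))$ in which the slope vector $\alpha$ of $f$ is totally irrational. The set $W=\Int\conv\{n\alpha-f(n):n\in A\}$ is nonempty and bounded, $A\subseteq B(a,q,\alpha,\overline W)$, and $B(a,q,\alpha,Q)\setminus S$ is finite for every compact $Q\subseteq W$.
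\end{itemize}
\end{lemma}
\begin{proof}
(i) If $n\in A\setminus A'$ and $F\subseteq A'$ is finite, the coordinate shows that $y^N(n)\notin\aff y^N(F)$ for most $N$. This gives the inequality. A bounded coordinate has finitely many level sets, and a set of dimension zero is a singleton, so the partition exists by induction.

(ii) After a change of basis we have $\ell(p)=a+qp_1$ with $q\ge1$, so the chart has the stated form. An integer relation $c\cdot\alpha=c_0$ makes $c\cdot f(n)-c_0n$ a bounded coordinate. It is then constant, and so $c=0$. The affine map $\pi(p)=\ell(p)\alpha-(p_2,\ldots,p_m)$ is onto $\R^{m-1}$ and its fibers are the lines parallel to $r$. Hence $W$ is nonempty and $\Int C=\pi^{-1}(W)$. If $n\equiv a\pmod q$, $z$ is integral and $n\alpha-z\in Q$, then the depth of $((n-a)/q,z)$ is bounded below by a positive number depending only on $Q$. Now apply Lemma~\ref{lem:deep}.\qed
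\end{proof}

\begin{theorem}\label{thm:bohr}
Suppose that the initial segments of $S\subseteq\N$ are convex progressions of a fixed dimension, as is the case when $S$ is MICP representable. Then $S$ is the union of a finite set and finitely many asymptotic Bohr sets.
\end{theorem}
\begin{proof}
Partition $S$ by Lemma~\ref{lem:primitive}(i), and enlarge each primitive part to the set $S\cap B(a,q,\alpha,\overline W)$ given by Lemma~\ref{lem:primitive}(ii).\qed
\end{proof}

To handle several Bohr sets at once we place them on a single torus. The proof of the next lemma is in the appendix.

\begin{lemma}\label{lem:torus}
Let $B$ be a finite union of Bohr sets $B(a_i,q_i,\alpha^i,W_i)$ with open windows, and let $B^+$ be obtained by closing the windows. There are $q\ge1$, a totally irrational $\theta\in\R^K$, and $\Z^K$-periodic open sets $U_\rho$, $\rho\in\Z/q\Z$, with boundaries of measure zero, such that
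\[B=\{n:n\theta\in U_{n\bmod q}\},\qquad B^+=\{n:n\theta\in\overline{U}_{n\bmod q}\}.\]
If $U_\rho$ has full measure, then $n\theta\in U_\rho$ for all but finitely many $n\in\N$.
\end{lemma}

We call $S$ \emph{uniformly recurrent} if every finite block of its indicator sequence occurs in every sufficiently long block. Periodic sets are the simplest examples.

\begin{corollary}\label{cor:bohr}
\begin{itemize}
\item[(i)] Every finite union of Bohr sets is MICP representable, and every MICP representable $S\subseteq\N$ differs from such a union by a negligible set. In particular $S$ has a natural density, which is positive if $S$ is infinite.
\item[(ii)] A uniformly recurrent set is MICP representable if and only if it is a finite union of Bohr sets.
\end{itemize}
\end{corollary}

The proof is in the appendix. The following examples show that ``negligible'' cannot be replaced by ``finite'' in (i), and that the conclusion of Theorem~\ref{thm:bohr} is not sufficient for representability.

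\begin{example}\label{ex:fib}
Let $\omega$ be the golden ratio. The convex constraints $n\ge1$ and $1/(2n)\le n\omega-z\le1-1/(2n)$, with $n,z\in\Z$, define a representable set. A large $n$ is missing from it exactly when $|z^2-zn-n^2|=|z-n\omega|\,|z+n/\omega|$ equals $1$ for some $z\in\N$, that is, when $n$ is a Fibonacci number. So the complement of the Fibonacci numbers is representable. It has density one, whereas a finite union of Bohr sets of density one is cofinite by Lemma~\ref{lem:torus}.
\end{example}

\begin{example}
Let $\alpha$ be irrational. Choose positive integers $m_i$ with $m_{i+1}>3^im_i$ and with $m_i\alpha$ within $9^{-i}$ of an integer. Remove from $\N\setminus\{0\}$ all the numbers $(3^h+3^{h'})m_i$ with $0\le h<h'<i$. What remains is an asymptotic Bohr set with window $(0,1)$. It contains the $i$ points $2\cdot3^hm_i$, $0\le h<i$, and none of their pairwise midpoints. By the midpoint lemma it is not representable.
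\end{example}

\section{A characterization of MICP representable subsets of $\N$}\label{sec:main}

We now assemble formulations of the initial segments, which need not be related to one another, into a formulation of the whole set. We cut the set into long blocks and attach integer labels to each block. If an integral convex combination uses many blocks, it will lie deep in a tube. If it uses few blocks, the labels will bound its denominators. The second step rests on the following lemma, proved in the appendix. Its point is that $M_j$ does not depend on the other members of $E$.

\begin{lemma}\label{lem:labels}
For each $s\ge1$ there are vectors $u_1,u_2,\ldots\in\Z^{2s-1}$ with first entry $1$, and positive integers $M_1,M_2,\ldots$, with the following property. If $|E|\le s$ and real numbers $\mu_j$ satisfy $\sum_{j\in E}\mu_ju_j\in\Z^{2s-1}$, then $M_j\mu_j\in\Z$ for every $j\in E$.
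\end{lemma}

\begin{theorem}\label{thm:main}
For any $S\subseteq\N$ the following are equivalent.
\begin{itemize}
\item[(a)] $S$ is MICP representable.
\item[(b)] For some $d$, every initial segment of $S$ is a convex progression of dimension $d$.
\item[(c)] The initial segments of $S$ have rational MILP formulations with a bounded number of integer variables.
\end{itemize}
Moreover, if (b) holds for $d$, then $S$ has MICP rank at most $2(d+2)^2$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:basic}(i) shows that each of (a) and (c) implies (b). The constraints $x=\ell(z)$, $z\in P$ show that (b) implies (c). We assume (b) and prove the bound on the rank, which is clear if $S$ is finite.

Take a $d$-dimensional lifting of $S$ with $y^N$ defined on $S\cap[0,N]$. Partition $S$ into a finite set $A_0$ and primitive sets $A_1,\ldots,A_t$. For nonempty $I\subseteq\sidx{t}$ let $A_I=\bigcup_{i\in I}A_i$. Choose a chart $g_I$ of $A_I$, realized by integral affine maps $g_I^N$, with associated $\ell_I$, $r_I$ and $C_I$. Let $V_I$ be the smallest rational subspace containing $r_I$.

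\medskip\noindent\emph{Step 1: one lift for all the charts.}
We claim that there are $N_0$ and $y^*:S\setminus A_0\to\Z^d$ such that
\begin{equation}\label{eq:common}
g_I^{N_0}(y^*(n))=g_I(n)\qquad\text{for all $I$ and all }n\in A_I.
\end{equation}
For $n\in A_i$ put $G_i(n)=(1,(g_I(n))_{I\ni i})$. The group generated by these integer vectors is generated by those with $n$ in a finite set $F_i\subseteq A_i$. Choose $N_0$ so that $g_I^{N_0}\circ y^{N_0}=g_I$ on $F_i$ whenever $i\in I$. For $n\in A_i$ write $G_i(n)=\sum_{n'\in F_i}c_{n'}G_i(n')$ with integers $c_{n'}$, and let $y^*(n)=\sum c_{n'}y^{N_0}(n')$. Since $\sum c_{n'}=1$, this gives~\eqref{eq:common}.

\medskip\noindent\emph{Step 2: combinations that lie deep in a tube.}
Call a nonempty finite set $F\subseteq A_I$ \emph{$I$-spread} if $\aff g_I(F)$ is invariant under $V_I$. We claim that for such $F$ and any $\eta>0$ there is $X(I,F,\eta)$ with the following property.
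\begin{itemize}
\item[($*$)] Let $p=\sum_{n\in A_I}\lambda_ng_I(n)$ be a convex combination that gives positive weight to each $A_i$, $i\in I$, and has $\lambda_n\ge\eta$ on $F$. If $p$ is integral and $\sum\lambda_nn\ge X(I,F,\eta)$, then $\sum\lambda_nn\in S$.
\end{itemize}
We drop the subscript $I$ from $g,r,C,V$. By Lemma~\ref{lem:deep} it suffices to bound the depth of $p$ from below.

An integral linear function vanishing on $V$ gives a bounded coordinate, which is constant on each primitive set $A_i$. So each $g(A_i)$ is a single point modulo $V$, and the image of $C$ modulo $V$ is the convex hull of these points. The image of $p$ is a combination of all of them with positive weights, so it is an interior point. Hence $p+V$ meets $\Int C$. By Lemma~\ref{lem:subspace} only finitely many cosets $p+V$ occur. There are therefore $\delta,R>0$, independent of $p$, and a point $o\in p+V$ of depth at least $\delta$ which, after a translation along $r$, satisfies $\|p-o\|\le R$.

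Let $b$ be the barycenter of $g(F)$. Since $F$ is spread, there is $\sigma>0$ such that $b+v\in C$ for all $v\in V$ with $\|v\|\le\sigma$. We can write $p=\eta b+(1-\eta)p'$ with $p'\in C$. Thus $p+\gamma(p-o)\in C$ for $\gamma=\eta\sigma/R$. The point $p$ is a convex combination of this point and $o$, with weight $\gamma/(1+\gamma)$ on $o$. Its depth is therefore at least $\gamma\delta/(1+\gamma)$, which proves the claim.

\medskip\noindent\emph{Step 3: the formulation.}
Let $s=d+1$ and $\varepsilon_j=4^{-j}j^{-2s}$, and take $u_j$ and $M_j$ from Lemma~\ref{lem:labels}. Choose positive integers $a_0<a_1<\cdots$, all larger than the elements of $A_0$, so that for every $j\ge1$, every $I$ and every nonempty $F\subseteq A_I\cap[0,a_{j-1})$:
\begin{itemize}
\item[(A)] if $F$ is $I$-spread, then $\varepsilon_ja_j\ge X(I,F,\varepsilon_j/a_{j-1})$;
\item[(B)] otherwise, no $n\in A_I$ with $n\ge a_j$ has $g_I(n)\in\aff g_I(F)$.
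\end{itemize}
These are finitely many conditions on $a_j$. Condition (B) can be met by Lemma~\ref{lem:subspace}, since $g_I$ is injective. For $j\ge1$ define the block $S_j=S\cap[a_j,a_{j+1})$.

For $N\ge a_{j+1}$, let $\Theta_j^N$ be the set of all triples $(x,\Lambda,z+\Z^d)$ such that
\[(x,\Lambda,z)=\sum_{n\in S_j}\mu_n\,(n,1,y^N(n)),\quad \mu_n\ge0,\quad\Lambda\le1,\quad M_j\cdot(x,\Lambda,z)\in\Z^{d+2}.\]
This is a subset of a finite set that does not depend on $N$. So $\Theta_j^N$ equals a fixed set $\Theta_j$ for most $N$, and we choose one such $N=N_j$. For $n\in S_j$ put
\[v(n)=\big(u_j\otimes(n,1,y^{N_j}(n)),\ \ y^*(n),\ \ j,j^2,\ldots,j^{2s}\big)\in\Z^D.\]
Here $D=(2s-1)(d+2)+d+2s=2d^2+8d+4$, and the first entry of $v(n)$ is $n$. Let $Y_1$ and $Y_2$ consist of the vectors $v(n)$ from the odd and the even blocks, respectively.

We will show that the integer points of $\conv Y_1$ and $\conv Y_2$ have their first entries in $S$. By~\eqref{eq:lift} the same is true for the set $Y_3$ of vectors $(n,y^{a_1}(n),0,\ldots,0)$ with $n\in S\cap[0,a_1]$. Every element of $S$ is a first entry in one of the three sets, so Lemma~\ref{lem:basic}(ii) will bound the rank by $D+3\le2(d+2)^2$.

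\medskip\noindent\emph{Step 4: validity.}
Let $\sum\lambda_nv(n)$ be an integer point written as a convex combination of points of $Y_1$, or of points of $Y_2$. Put $\bar x=\sum\lambda_nn$ and $\Lambda_j=\sum_{n\in S_j}\lambda_n$. Since $\sum_j\varepsilon_j<1$, there is a largest $J$ with $\Lambda_J\ge\varepsilon_J$. Let
\[E=\{j\le J:\Lambda_j\ge\varepsilon_J\}.\]

Suppose first that $|E|>s$. Choose $j_0<\cdots<j_d<J$ in $E$. These indices and $J$ have the same parity. Each $S_{j_h}$ therefore lies in $[0,a_{J-1})$, and contains an element $n_h$ with $\lambda_{n_h}\ge\varepsilon_J/a_{J-1}$. Let $I$ be the set of $i$ for which $A_i$ has positive weight. Then $F=\{n_0,\ldots,n_d\}$ is $I$-spread. Indeed, otherwise none of its subsets is $I$-spread. Since $n_0,\ldots,n_{h-1}<a_{j_h-1}$, condition (B) then makes the $d+1$ points $g_I(n_h)$ affinely independent. They lie in a space of dimension at most $d$, so they span it, and $F$ is spread after all. The point $\sum\lambda_ng_I(n)$ is integral by~\eqref{eq:common}, and $\bar x\ge\varepsilon_Ja_J$. Now (A) and ($*$) give $\bar x\in S$.

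Suppose now that $|E|\le s$. The polynomial $\chi(x)=\prod_{j\in E}(x-j)^2$ has integer coefficients and degree at most $2s$. The last $2s$ entries of $v$ show that $\sum_j\Lambda_j\chi(j)$ is an integer. On the other hand,
\[0\le\sum_j\Lambda_j\chi(j)\le J\varepsilon_JJ^{2s}+\sum_{j>J}\varepsilon_jj^{2s}\le\frac14+\frac1{12}.\]
So the sum is zero, and only the blocks indexed by $E$ have positive weight. Put
\[\zeta_j=\sum_{n\in S_j}\lambda_n\,(n,1,y^{N_j}(n)).\]
The array $\sum_{j\in E}u_j\otimes\zeta_j$ is integral. Its first row shows that $\sum_j\zeta_j$ is integral, and Lemma~\ref{lem:labels}, applied to each column, shows that each $M_j\zeta_j$ is integral. Thus $\zeta_j$ represents an element of $\Theta_j$.

Choose a single $N$ with $\Theta_j^N=\Theta_j$ for all $j\in E$. For each $j\in E$ there is a nonnegative combination $\zeta'_j$ of the vectors $(n,1,y^N(n))$ such that $\zeta_j'-\zeta_j\in\{(0,0)\}\times\Z^d$. Then $\sum_j\zeta'_j=(\bar x,1,z)$ with $z\in\Z^d$. This point $z$ lies in $\conv y^N(S\cap[0,N])$ and has $\ell^N(z)=\bar x$. By~\eqref{eq:lift}, $\bar x\in S$.\qed
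\end{proof}

By Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:main}, a pointwise limit of subsets of $\N$ of MICP rank at most $e$ has rank at most $2(e+3)^2$. We do not know whether a linear bound holds, or whether the theorem extends to subsets of $\N^n$.

One might hope to replace the convex progressions in (b) by a narrower family of finite sets. However, any sequence of them can occur along arithmetic progressions in a single representable set.

\begin{example}
For even $j\ge2$ let $F_j=\ell_j(P_j\cap\Z^d)\subseteq[0,L_j]$ be arbitrary convex progressions, where $L_j$ is a positive integer, and let $L_j=1$ for odd $j$. Choose fractions $p_j/q_j$, with $q_j\ge1$, that increase strictly to a limit $\alpha$ so fast that $\sum_jL_j(q_j\alpha-p_j)<1$. The points $v_1=0$ and $v_{j+1}=v_j+L_j(q_j,p_j)$ are the vertices of a convex polygonal path in the strip $0\le\alpha x-z<1$. Let $S$ be the set of first entries of the integer points in the convex hull of
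\[\{(v_j+\ell_j(y)(q_j,p_j),\ y): j\text{ even},\ y\in P_j\cap\Z^d\}.\]
It is representable by Lemma~\ref{lem:basic}(ii). The strip has only one integer point over each integer $x$, and the even edges are disjoint faces of the convex hull of the path. So, if $x_j$ is the first entry of $v_j$, then for even $j$ and integers $0\le m\le L_j$ we have $x_j+mq_j\in S$ exactly when $m\in F_j$.
\end{example}

\section{MICP representability of automatic sets}\label{sec:auto}

Let $b\ge2$. A set $S\subseteq\N$ is \emph{$b$-automatic} if a finite automaton recognizes the base-$b$ expansions of its elements. Equivalently~\cite{AS}, there are only finitely many distinct sets
\[S_{j,c}=\{n\in\N:b^jn+c\in S\},\qquad j\in\N,\quad 0\le c<b^j.\]
Byszewski and Konieczny~\cite{BK} and Konieczny~\cite{Kon} proved that automatic sets defined by generalized polynomials are ultimately periodic. The contrast between Fibonacci numbers and powers of two also appears in their work. We prove an analogue for MICP formulations, in which the convex constraints are arbitrary. It follows from the next lemma, whose proof is in the appendix.

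\begin{lemma}\label{lem:self}
Let $\varphi(n)=bn+c$ with integers $b\ge2$ and $c\ge0$. If $T\subseteq\N$ is MICP representable and $T=\{n\in\N:\varphi(n)\in T\}$, then $T$ is ultimately periodic.
\end{lemma}

\begin{theorem}\label{thm:auto}
Let $b\ge2$. A set $S\subseteq\N$ is rational-MICP representable if and only if it is MICP representable and $b$-automatic.
\end{theorem}
\begin{proof}
By~\cite{LZV} the first condition means that $S$ is ultimately periodic, and such sets are $b$-automatic. Conversely, let $S$ be representable, with $k$ distinct sets $S_{j,c}$. Each of them is representable, by adding $n$ as an integer variable. Fix $0\le c<b^k$. Two of the sets $S_{j,c\bmod b^j}$, $0\le j\le k$, coincide, and Lemma~\ref{lem:self} shows that this common set is ultimately periodic. So is $S_{k,c}$, which is its preimage under an affine map. As this holds for every $c$, the set $S$ is ultimately periodic.\qed
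\end{proof}

\begin{example}
The set $S=\N\setminus\{1,2,4,8,\ldots\}$ is $2$-automatic and not ultimately periodic. Unlike the set in Example~\ref{ex:fib}, it is therefore not representable. The midpoint lemma cannot show this. Among any five elements of $S$, three have the same parity, say $x<x'<y$. The integers $(x+y)/2$ and $(x'+y)/2$ are distinct and lie in $[y/2,y)$, so at least one of them belongs to $S$.
\end{example}

\section{Proof of Lemma~\ref{lem:deep}}\label{sec:proof}

We show that deep integer points with arbitrarily large values outside $S$ would produce a coordinate missing from the chart. We may assume that the lifting is full. Fix a finite $F_0\subseteq A$ such that $y^N(F_0)$ affinely spans $\R^d$ for most $N$, and let $g^N$ be integral affine maps realizing $g$.

We first show that $g^N(\Z^d)=\Z^m$ for most $N$. Coordinates are determined by their values on $F_0$, so $g(F_0)$ affinely spans $\R^m$. Only finitely many affine sublattices of $\Z^m$ contain $g(F_0)$, and so $g^N(\Z^d)$ equals one of them, $L$, for most $N$. If an affine function $h$ takes integer values on $L$, then $h\circ g$ is a coordinate, realized by $h\circ g^N$. Since $1,g_1,\ldots,g_m$ is a basis, $h$ is integral. This forces $L=\Z^m$.

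Next we describe a point $p\in\R^m$ by $x=\ell(p)$ and $w=p-xr$. Since $\ell(g(n))=n$ and $g(n)-nr$ is bounded, the linear part of $\ell$ takes the value $1$ at $r$. So $w$ ranges over the hyperplane $H=\{\ell=0\}$, and $\|w\|\le R$ on $C$ for some $R$. The open convex set $O=\Int\conv g(A)$ is unbounded and has $x\ge0$, so $r$ is a recession direction of $O$. Its slices $\{w:w+xr\in O\}$ are open in $H$, increase with $x$, and have union $H\cap\Int C$. We may assume $\delta\le1$. By compactness there is $x_0>0$ such that $O$ contains every point of depth at least $\delta/2$ with $x\ge x_0$.

Suppose that the lemma fails. Then there are integer points $p_j=w_j+x_jr$ of depth at least $\delta$, with $2x_0\le x_1<x_2<\cdots$ and $x_j\notin S$. Fix $j$ and use the affine variables
\[u=\big((x-x_j)/x_j,\ w-w_j\big).\]
The ball $\|u\|\le\delta/2$ lies in $O$. Hence it lies in $\conv g(F)$ for some finite $F\subseteq A$, which we take to contain $A\cap[0,x_j]$.

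For most $N$, we have $g^N(\Z^d)=\Z^m$ and $g^N\circ y^N=g$ on $F$. Fix such an $N$ and let $P=\conv y^N(F)$. After an affine automorphism of $\Z^d$, the map $g^N$ is the projection of $\Z^m\times\Z^{d-m}$ onto its first factor. We have $\ell^N=\ell\circ g^N$ on $P$, so by~\eqref{eq:lift} the nonempty fiber of $P$ over $p_j$ has no integer point. Thus $m<d$. The flatness theorem gives an integral affine function $\psi$ on $\R^d$ that is not an affine function of $g^N$ and varies by at most $\kappa$ on this fiber.

Let $h_+(u)$ and $h_-(u)$ be the maximum and minimum of $\psi$ on the fiber of $P$ over $u$. They are concave and convex, respectively. Take a supergradient $c_+$ of $h_+$ and a subgradient $c_-$ of $h_-$ at $0$. On $P$ we have
\[h_-(0)+c_-\cdot u\le\psi\le h_+(0)+c_+\cdot u.\]
All fibers with $\|u\|\le\delta/2$ are nonempty, so $\|c_+-c_-\|\le2\kappa/\delta$. It follows that
\[|\psi-h_+(0)-c_+\cdot u|\le\kappa\,(1+2\|u\|/\delta)\quad\text{on }P.\]
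For $n\in A\cap[0,x_j]$ the point $g(n)$ has $\|u\|\le1+2R$. For these $n$, the value $\psi(y^N(n))$ is therefore within a constant of an affine function of $g(n)$. By subtracting from $\psi$ an integral affine function of $g^N$, we may assume that this affine function has all its coefficients in $[0,1)$. Since $\|g(n)-nr\|\le R$, we obtain a real $\beta$ with
\begin{equation}\label{eq:new}
|\beta|\le K,\qquad|\psi(y^N(n))-\beta n|\le K\quad\text{for all }n\in A\cap[0,x_j],
\end{equation}
where $K$ depends on neither $j$ nor $N$.

For each $j$ this construction is available for most $N$. Let $j(N)$ be the largest $j\le N$ for which it is available at $N$, and let $\psi^N,\beta^N$ be the resulting data. These are defined for most $N$, and $j(N)\to\infty$ along the ultrafilter. By~\eqref{eq:new}, for each $n\in A$ the integer $\psi^N(y^N(n))$ has a fixed value $f(n)$ for most $N$, and $|f(n)-n\lim\beta^N|\le K$. So $f$ is a coordinate, and $f=h\circ g$ for an integral affine function $h$. For most $N$ the functions $\psi^N$ and $h\circ g^N$ then agree on $y^N(F_0)$, and hence on $\R^d$. This contradicts the choice of $\psi^N$.\qed

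\section*{Appendix}
\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}

(i) Project a formulation onto the variables $(x,z)$. Since $S\subseteq\N$, the resulting convex set has the stated property. For each $n\in S\cap[0,N]$ choose one of its integer points with first entry $n$, and let $P$ be the convex hull of the chosen points.

(ii) Let $Y=\bigcup_iY_i\times\{e_i\}\subseteq\Z^{D+t}$, where the $e_i$ are the unit vectors. The integer points of $\conv Y$ are those of the sets $\conv(Y_i)\times\{e_i\}$. It remains to express $\conv Y$ as a projection of a closed convex set. Take the closure of $\conv\{(v,\|v\|^2):v\in Y\}$. If $(p,h)$ lies in it, then $p$ is a limit of means of probability measures on $Y$ with bounded second moments. A subsequence of these measures converges pointwise, and the moment bound shows that the limit is a probability measure on $Y$ with mean $p$. By the separation theorem, applied in the affine hull of the support, this mean lies in the convex hull of the support. So $p\in\conv Y$.\qed

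\subsection{Proof of Lemma~\ref{lem:torus}}

Choose a totally irrational $\theta$ such that $\alpha^i=L_i\theta+c_i$ with integer matrices $L_i$ and rational vectors $c_i$. Each $L_i$ has full row rank, because $\alpha^i$ is totally irrational. Let $q$ be a common multiple of the $q_i$ and of the denominators of the $c_i$. Let $U_\rho$ be the union of the open convex sets
\[\{\xi:L_i\xi+\rho c_i\in W_i+z\},\qquad a_i\equiv\rho\pmod{q_i},\quad z\text{ integral}.\]
This family is locally finite, and all assertions but the last follow.

Denote the members of the family by $O_h$, and suppose that $U_\rho$ has full measure. For $\xi\notin U_\rho$ let $H(\xi)=\{h:\xi\in\overline{O_h}\}$, which is finite and nonempty. Suppose that the sets $O_h$, $h\in H(\xi)$, contained a common ball $G$. For small $\varepsilon>0$ the ball $\xi-\varepsilon(G-\xi)$ would miss these sets by convexity, and the other $O_h$ by local finiteness. This is impossible. So the convex set $\bigcap_{h\in H(\xi)}\overline{O_h}$ has empty interior and lies in a hyperplane. Only finitely many sets $H(\xi)$ occur for $\xi\in[0,1]^K$, so finitely many hyperplanes cover $[0,1]^K\setminus U_\rho$. Apply Lemma~\ref{lem:subspace} to the points $(n,\lfloor n\theta\rfloor)$, with $r=(1,\theta)$ and $V=\R^{1+K}$. It shows that each hyperplane contains $n\theta-\lfloor n\theta\rfloor$ for only finitely many $n$.\qed

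\subsection{Proof of Corollary~\ref{cor:bohr}}

(i) A Bohr set is given by the convex constraints $n\ge0$, $n=a+qm$ and $n\alpha-z\in W$ in integer variables, so Lemma~\ref{lem:basic}(ii) applies. Up to a finite set, an asymptotic Bohr set differs from $B(a,q,\alpha,\Int W)$ only inside $B(a,q,\alpha,\overline W\setminus Q)$. Here $Q\subseteq\Int W$ can be a compact convex set of almost the same volume as $W$, so the difference is negligible by Weyl's theorem. Now use Theorem~\ref{thm:bohr}. The statement on density follows from Lemma~\ref{lem:torus} and Weyl's theorem.

(ii) Let $S$ be representable and uniformly recurrent. Decompose it by Theorem~\ref{thm:bohr}, with open windows $W_i$, and take $\theta,q,L_i$ as in the previous proof. Almost every $\xi$ has the property that no point $n\alpha^i+L_i\xi$, $n\in\N$, lies on an integer translate of $\partial W_i$. Fix such a $\xi$, and choose multiples $t_\nu\to\infty$ of $q$ with $t_\nu\theta\to\xi$ modulo $\Z^K$. Then $(S-t_\nu)\cap\N$ converges pointwise to
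\[S'=\bigcup\nolimits_iB(a_i,q_i,\alpha^i,W_i-L_i\xi).\]
By uniform recurrence every initial block of $S$ occurs in $S'$, so $S$ is a pointwise limit of shifts of $S'$.

The shifts of a Bohr set $B(a,q,\alpha,W)$ have the form $B(a_\nu,q,\alpha,W-h_\nu)$ with $0\le a_\nu<q$ and $h_\nu\in[0,1)^k$. Let $a'=a_\nu$ for most $\nu$, and let $W'=\{w:w+h_\nu\in W\text{ for most }\nu\}$. This set is bounded and convex, and contains $\Int W-\lim h_\nu$. For each $n$ only finitely many integer translates of the windows matter, so the limit of the shifts along the ultrafilter is $B(a',q,\alpha,W')$. Hence $S$ is a finite union of Bohr sets. The converse is part of (i).\qed

\subsection{Proof of Lemma~\ref{lem:labels}}

Let $\tau_1=3$ and $\tau_{h+1}=\tau_h!$. Put $t_j=\tau_{2j-1}$, $t'_j=\tau_{2j}$ and
\[u_j=\big(1,t_j,\ldots,t_j^{s-1},t'_j,\ldots,(t'_j)^{s-1}\big),\qquad M_j=(t'_j!)^{s^2}.\]
Fix $j\in E$. By hypothesis, $\sum_i\mu_i\chi(t_i)$ and $\sum_i\mu_i\chi(t'_i)$ are integers for every integer polynomial $\chi$ of degree less than $s$. Hence
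\[\mu_j\prod_{i\in E\setminus\{j\}}(t_j-t_i)\in\Z,\qquad\mu_j\prod_{h\in E\setminus\{j\}}(t'_j-t'_h)\in\Z.\]
The greatest common divisor of the two products divides the product of the numbers $\gamma_{ih}=\gcd(t_j-t_i,t'_j-t'_h)$. So it suffices to show that $\gamma_{ih}\le t'_j$. This is clear if $i,h<j$. Otherwise the largest of $t_i,t_j,t'_h,t'_j$ is $t_i$ or $t'_h$. In the first case $t'_j-t'_h$ divides the factorial $t_i$, so $\gamma_{ih}$ divides $t_j$. In the second case $t_j-t_i$ divides $t'_h$, so $\gamma_{ih}$ divides $t'_j$.\qed

\subsection{Proof of Lemma~\ref{lem:self}}

We first show that, up to a finite set, $T$ lies between a finite union of Bohr sets with open windows and the same union with closed windows.

By Lemma~\ref{lem:basic}, $T$ has a lifting of some dimension $d$. Consider finite covers of $T$ by nonempty sets $A_i\subseteq T$, each with its own lifting in $T$ of dimension $d_i\le d$. Let $\nu_e$ count the $i$ with $d_i=e$, and call a cover \emph{minimal} if $(\nu_d,\ldots,\nu_1)$ is lexicographically least. The members with $d_i=0$ are singletons. In a minimal cover every other member is primitive and its lifting is full. Otherwise we could replace it by finitely many sets with liftings of smaller dimension, using Lemma~\ref{lem:primitive}(i).

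Fix a minimal cover. The sets
\[A'_i=\{n\in\N:\varphi^J(n)\in A_i\text{ for most }J\}\]
lie in $T$ and cover it. If $d_i=0$, then $|A'_i|\le1$. Let $d_i\ge1$, write $A=A_i$ and $A'=A'_i$, and take $a,q,f,\alpha,W$ from Lemma~\ref{lem:primitive}(ii). Fix a finite $F_0\subseteq A$ on which $1$, $n$ and the components of $f$ are linearly independent.

For each $J$ let $F^J=\{n\in A':n\le J,\ \varphi^J(n)\in A\}$, and choose $N=N(J)$ such that $f=f^N\circ y^N$ on $F_0\cup\varphi^J(F^J)$. Then $1$, $\ell^N$ and the components of $f^N$ are linearly independent. If $F^J\ne\emptyset$, the set $\{y\in\Z^{d_i}:\ell^N(y)\in\varphi^J(\Z)\}$ is a coset of a subgroup of finite index, and we identify it with $\Z^{d_i}$. By the hypothesis on $T$, the maps $y^N\circ\varphi^J$ on $F^J$ and the functions $\varphi^{-J}\circ\ell^N$ form a $d_i$-dimensional lifting of $A'$ in $T$, indexed by $J$. So the nonempty sets $A'_i$ again form a minimal cover. In particular $A'$ is primitive and its lifting is full.

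Write $\varphi^J(n)\alpha=n(e^J+\alpha^J)+e_0^J+\gamma^J$, where $e^J,e_0^J$ are integer vectors and $\alpha^J,\gamma^J$ have entries in $[0,1)$. Let $\alpha'$ and $\gamma$ be the limits of $\alpha^J$ and $\gamma^J$ along the ultrafilter. For $n\in A'$ and most $J$,
\[f(\varphi^J(n))-ne^J-e_0^J\in n\alpha^J+\gamma^J-\overline W.\]
The left side is thus a fixed integer vector $f'(n)$ for most $J$, and $n\alpha'+\gamma-f'(n)\in\overline W$. The components of $f'$ are coordinates on $A'$ with slope vector $\alpha'$, realized by $f^N-(\varphi^{-J}\circ\ell^N)e^J-e_0^J$. By fullness, $1$, $n$ and these components are linearly independent on $A'$. By primitivity, $\alpha'$ is then totally irrational, as in Lemma~\ref{lem:primitive}(ii).

For most $J$ the congruence $\varphi^J(n)\equiv a\pmod q$ defines a fixed class $n\equiv a'\pmod{q'}$. So $A'\subseteq B(a',q',\alpha',\overline W-\gamma)$. Conversely, let $n\ge1$ lie in $B(a',q',\alpha',W-\gamma)$. There is a compact $Q\subseteq W$ with $\varphi^J(n)\in B(a,q,\alpha,Q)$ for most $J$. Since $\varphi^J(n)\to\infty$, we get $\varphi^J(n)\in T$ for most $J$, and hence $n\in T$. This proves our first assertion.

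By Lemma~\ref{lem:torus} there are now $\theta$, $U_\rho$ and a new modulus $q$ such that, for all large $n$,
\begin{equation}\label{eq:sandwich}
n\theta\in U_{n\bmod q}\ \Longrightarrow\ n\in T\ \Longrightarrow\ n\theta\in\overline U_{n\bmod q}.
\end{equation}
Replacing $\varphi$ by a power, we may assume that it induces an idempotent map of $\Z/q\Z$. Let $\Phi(\xi)=b\xi+c\theta$, so that $\Phi(n\theta)=\varphi(n)\theta$. If $\xi\notin\partial U_\rho$ and $\Phi(\xi)\notin\partial U_{\varphi(\rho)}$, we can approximate $\xi$ modulo $\Z^K$ by $n\theta$ with $n\equiv\rho$ large. By~\eqref{eq:sandwich} this gives
\[\mathbf 1_{U_\rho}=\mathbf 1_{U_{\varphi(\rho)}}\circ\Phi\quad\text{almost everywhere}.\]
If $\varphi(\rho)=\rho$, the Fourier coefficients of $\mathbf 1_{U_\rho}$ at $v$ and at $bv$ have the same modulus for every $v\in\Z^K$. They tend to zero at infinity, so they vanish for $v\ne0$. Thus $U_\rho$ is empty or has full measure. By idempotence the same holds for every $\rho$. Finally,~\eqref{eq:sandwich} and the last part of Lemma~\ref{lem:torus} show that $T$ is finite or cofinite in each residue class modulo $q$.\qed

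\end{document}
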